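\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pf}{\noindent{\bf Proof}: }
\newcommand{\EndPf}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Uniqueness and non-uniqueness of the optimal path to buffer overflow
with state-dependent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady-state variational problem for overflow of a buffer fed by
a jump Markov process. Suppose that the jumps positively span the space, the
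rates are positive and $C^2$, the equilibrium is globally attracting and
linearly stable, and reaching capacity is cheaper than leaving the state
space. For an open set of input and drain rates of full measure, we prove that
the optimal path is unique for all small buffer sizes $B$ and is, after
scaling, within $O(\sqrt B)$ of an explicit limit. For independent Markov
sources that form open networks or reversible closed classes, we prove
uniqueness for all but finitely many $B$. Examples show that both kinds of
exception occur. This answers a question of Shwartz and Weiss for these models.
\end{abstract}

\noindent
{\bf keywords} Large deviations, Buffer overflow, Optimal paths,
Quasipotential, Markov fluid sources.

\section{Introduction}\label{s:intro}
This paper asks whether a buffer fed by many Markovian sources has just one
most likely way to overflow. The model goes back to Anick, Mitra and
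Sondhi~\cite{ams}, and its sample-path large deviations to Weiss~\cite{We}.
In a system of size $n$, the steady-state probability that the scaled buffer
exceeds $B$ is, under suitable conditions, $\exp(-n\cI(B)+o(n))$, where
\begin{equation}\label{e:intro}
\cI(B)=\inf\Bigl\{\int_{-\infty}^T\ell(r,r')\,dt\ :\ r(-\infty)=q,\
\int_0^T\bigl(\ip a{r}-C\bigr)\,dt\ge B\Bigr\}.
\end{equation}
Here $q$ is the equilibrium, $a$ the vector of input rates and $C$ the drain
rate. The infimum is over both the path $r$ and the time $T$. When the
minimizer is unique, the theory of Freidlin and Wentzell~\cite{fw} identifies
it as the limit of the process conditioned on overflow;
see~\cite[Theorem~8]{SW} for the probabilistic hypotheses. Our concern is the
variational problem alone.

Uniqueness for one-dimensional on-off sources is proved
in~\cite[Chapter~13]{SWbook}. The work closest to ours is that of Shwartz and
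Weiss~\cite{SW}. They prove uniqueness in any dimension when $\ell$ does not
depend on the state and $r(0)$ is prescribed (their Theorem~2). For
state-dependent rates they deduce \emph{essential} uniqueness: as $B\to0$, all
rescaled minimizers of \eqref{e:intro} have the same limit (Theorem~10). They
also state uniqueness for small $B$ with $r(0)$ prescribed (Theorem~11). They
leave open both the rate of convergence and the uniqueness of the minimizer of
\eqref{e:intro} itself, which they expect to hold.

For independent sources, $\cI(B)$ reduces to an optimization over a time and a
tilting parameter~\cite{bd,cw,GS}, and Mandjes and Ridder~\cite{mr} construct
an optimal path from an optimal time. The $\sqrt B$ growth of $\cI$ for small
buffers is known for such sources~\cite{We,Ma,MK}, as is its linear growth for
large buffers~\cite{bd}. Neither the construction nor these asymptotics decide
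how many optimal times there are.

We obtain two uniqueness results and show that each needs its exceptions.
The first is for general $C^2$ rates, under the stability and interiority
conditions of Assumption~\ref{a:gen}. Suppose that the cheapest point $x^*$ of
the hyperplane $\ip ax=C$ is unique and is a nondegenerate minimum. Then
\eqref{e:intro} has exactly one minimizer $(r_B,T_B)$ for each small $B$, and
\begin{equation}\label{e:rate}
|r_B(0)-x^*|+\Bigl|\frac{T_B}{\sqrt B}-S^*\Bigr|
+\sup_{0\le s\le T_B/\sqrt B}
\Bigl|\frac{r_B(s\sqrt B)-r_B(0)}{\sqrt B}-u^*(s)\Bigr|\le c\sqrt B
\end{equation}
with explicit $S^*$ and $u^*$ (Theorem~\ref{t:main}). The hypothesis on $x^*$
holds for an open set of admissible $(a,C)$ of full measure
(Theorem~\ref{t:generic}). Uniqueness of $x^*$, which is what \cite{SW}
assumes about this point, is not enough: there is an analytic model with a
unique $x^*$ and at least two minimizers for every small $B$
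(Theorem~\ref{t:degenerate}).

The second result is not restricted to small buffers. For independent
finite-state Markov sources (Assumption~\ref{a:src}), the minimizer is unique
for all small and all large $B$. It is unique for all but \emph{finitely many}
$B$ if the closed classes of sources are reversible, and in particular for
every open model. Without reversibility we prove the same for all $C$ outside a
countable set (Theorem~\ref{t:sources}). An open model with $K$ types of
sources can have at least $K-1$ exceptional buffer sizes
(Theorem~\ref{t:many}).

In \S~\ref{s:problem} and \S~\ref{s:assns} we set up the problem and the
assumptions on general rates. In \S~\ref{s:up} we show that the cost of
reaching a point is smooth near $x^*$. Existence is proved in \S~\ref{s:exist}
and uniqueness in \S~\ref{s:unique}, and \S~\ref{s:degenerate} contains the
first example. Independent sources are introduced in \S~\ref{s:model}; their
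uniqueness theorem is in \S~\ref{s:all} and the second example in
\S~\ref{s:many}.

\section{The variational problem}\label{s:problem}
The process lives in a set $G\subset\R^K$ and has finitely many jump
directions $e_i$, with rates $\lambda_i(x)$. Put
\[
H(x,p)=\sum_i\lambda_i(x)\bigl(e^{\ip p{e_i}}-1\bigr),\qquad
\ell(x,y)=\sup_p\bigl(\ip py-H(x,p)\bigr)\ge0 .
\]
Subscripts such as $H_p$ denote partial derivatives. The cost of a path on an
interval is $I_{[s,t]}(r)=\int_s^t\ell(r,r')$. It vanishes exactly on
\emph{fluid paths}, the solutions of $r'=v(r)$, where $v(x)=H_p(x,0)$. Let $q$
be the equilibrium of $v$. A \emph{path from $q$} is a locally absolutely
continuous $r:(-\infty,T]\to G$ with $r(t)\to q$ as $t\to-\infty$; its total
cost is $I(r)$. Write
\[
h(x)=\ip ax-C,\qquad \Pi=\{x\in G: h(x)=0\},
\]
and suppose $h(q)<0$.

\medskip\noindent
{\bf Problem S.} Given $B>0$, minimize $I(r)$ over all $T>0$ and all paths
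$r:(-\infty,T]\to G$ from $q$ with $\int_0^Th(r)\,dt\ge B$.
\medskip

The infimum is $\cI(B)$. The buffer content at time $T$ is
$\sup_{s\le T}\int_s^Th(r)\,dt$. This supremum is attained because $h(q)<0$,
and Problem~S simply puts the origin of time at such an $s$. Thus uniqueness
for Problem~S gives uniqueness up to a time shift for the steady-state problem
of~\cite[\S7.1]{SW}. We call $\int_0^Th(r)\,dt$ the \emph{area} of $(r,T)$.

\section{Assumptions}\label{s:assns}
The quasipotential $V(x)$ is the infimum of the costs of paths from $q$ that
end at $x$. A path on $(-\infty,0]$ that attains it is called \emph{minimal}.
Let $V^*=\inf_\Pi V$. The following is in force through \S~\ref{s:unique}.

\begin{assumption}\label{a:gen}
\begin{itemize}\item[]
\item[{[A]}] $G$ is open and connected, the $e_i$ positively span $\R^K$, and
the $\lambda_i$ are positive and of class $C^N$ on $G$, where
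$2\le N\le\infty$.
\item[{[B]}] Every fluid path starting in $G$ stays in $G$ and converges to
$q\in G$. The eigenvalues of the Jacobian $v_x(q)$ have negative real parts.
\item[{[C]}] $h(q)<0$, $\Pi\ne\emptyset$, and $\cK=\{V\le M\}$ is compact for
some $M>V^*$.
\end{itemize}
\end{assumption}

The rates may vanish at the boundary of $G$. Part [C] says that the boundary,
and infinity, cost more than $\Pi$ does. Paths from $q$ of cost at most $M$
stay in $\cK$. Joining points by unit speed segments shows that $V$ is locally
Lipschitz, and clearly $V\ge V^*$ on $\{h\ge0\}$. The set
$X^*=\{x\in\Pi:V(x)=V^*\}$ of \emph{upcrossing points} is nonempty and compact.
Below, $c$ denotes a positive constant that may change from place to place.

By [A], $\max_i\ip p{e_i}\ge c|p|$. So $H(x,\cdot)$ is superlinear with positive
definite Hessian, $\ell$ is $C^N$, and
\[
y=H_p(x,p)\iff p=\ell_y(x,y),\qquad\text{in which case }\ \ell_x(x,y)=-H_x(x,p).
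\]
We call $p(t)=\ell_y(r,r')$ the \emph{momentum} of $r$. Since
$\ell(x,y)\ge R|y|-\max_{|p|=R}H(x,p)$ for all $R$, Tonelli's theorem applies:
on a bounded time interval, paths in $\cK$ of bounded cost are equicontinuous,
and the cost is lower semicontinuous under uniform convergence.

We need the Euler equation for paths that are only absolutely continuous.

\begin{lemma}\label{l:euler}
For $x$ in a compact subset of $G$,
\begin{equation}\label{e:growth}
|\ell_x|+|\ell_y|\le c(1+\ell).
\end{equation}
If $r$ has finite cost on $[t_0,t_1]$, its first variation $\delta I(w)$ exists
and is linear in $w\in C^1$. Let $\theta(\cdot)$ be bounded and measurable, and
suppose $\delta I(w)=\int\theta(t)\ip aw\,dt$ whenever $w(t_0)=w(t_1)=0$. Then
$r$ is $C^1$, $p$ is absolutely continuous, and
\begin{equation}\label{e:ham}
r'=H_p(r,p),\qquad p'=-H_x(r,p)-\theta(t)a .
\end{equation}
If $w(t_1)$ may be arbitrary in this hypothesis, then also $p(t_1)=0$.
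\end{lemma}

\Pf With $z_i=\ip p{e_i}$ we have
$\ell=\sum\lambda_i(z_ie^{z_i}-e^{z_i}+1)\ge\sum\lambda_i(e^{z_i}-2)$. Both
$|p|$ and $|H_x|$ are at most $c(1+\sum e^{z_i})$, which gives
\eqref{e:growth}. By Gronwall's inequality,
$1+\ell(r+\eta w,r'+\eta w')\le c(1+\ell(r,r'))$ for small $\eta$. We may
therefore differentiate under the integral, and
$\delta I(w)=\int\ip{\ell_x}w+\ip p{w'}$ with $\ell_x$ and $p$ integrable. The
du Bois-Reymond lemma and an integration by parts give the rest.
\EndPf

\section{The upcrossing problem}\label{s:up}
The obstacle identified in \cite{SW} is that $r(0)$ is free, so that we must
control $V$ near $X^*$. We show that $V$ is automatically smooth there. The use
of the unstable manifold follows Day and Darden~\cite{DD}, who treat
diffusions. That a value function is smooth near a point where it can be
touched from below is known in finite-horizon control~\cite{CF}. We need a
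version of this for an infinite horizon and for touching along a hyperplane.

\begin{lemma}\label{l:minimal}
\begin{enumerate}\item[]
\item $V(x)>0$ for $x\ne q$.
\item Let $V(x)<M$. If paths $r_n$ from $q$ on $(-\infty,0]$ have
$r_n(0)\to x$ and $I(r_n)\to V(x)$, then a subsequence converges locally
uniformly to a minimal path to $x$. In particular such a path exists.
\item Minimal paths of cost less than $M$ solve \eqref{e:ham} with $\theta=0$
and $H=0$. All their terminal pairs $(r(0),p(0))$ lie in one embedded
$K$-dimensional $C^{N-1}$ manifold $\cL\subset\{H=0\}$. Vectors tangent to
$\cL$ decay exponentially under the linearized flow as $t\to-\infty$.
\end{enumerate}
\end{lemma}

\Pf Let $\Sigma>0$ solve $\Sigma v_x(q)+v_x(q)^{\top}\Sigma=-\mathrm{Id}$ and put
$\phi(x)=\gamma\ip{x-q}{\Sigma(x-q)}$. For small $\gamma>0$ and $x$ near $q$,
$H(x,\nabla\phi)=\ip{\nabla\phi}v+O(|\nabla\phi|^2)\le0$. Hence
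$\ell(r,r')\ge\frac d{dt}\phi(r)$ near $q$, which proves part~1.

Fix a small $\delta>0$. By [B] and compactness, all fluid paths from $\cK$ enter
the open $\delta$-ball about $q$ within a bounded time. By Tonelli's theorem,
the cost of a path in $\cK$ that avoids the ball for that long is bounded away
from zero. So there is $\tau_\delta$ such that each path from $q$ of cost at
most $M$ visits the ball at some $t\in[-\tau_\delta,0]$. If also
$I(r)\le V(r(0))+\eta$, then the cost up to $t$ is at most $V(r(t))+\eta$.
Therefore
\begin{equation}\label{e:tail}
V(r(s))\le c\delta+\eta\qquad\text{for all }s\le-\tau_\delta .
\end{equation}
With part~1, this shows that a locally uniform limit of the $r_n$ tends to $q$
at $-\infty$. Part~2 now follows from Tonelli's theorem.

A minimal path solves \eqref{e:ham} with $\theta=0$ by Lemma~\ref{l:euler}, so
$H$ is constant along it. Running its last unit of time in time $\alpha$ costs
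$\alpha\int_{-1}^0\ell(r,r'/\alpha)$. The derivative at $\alpha=1$ is $-H$, so
$H=0$. The sets $\{p:H(x,p)\le0\}$ shrink to $\{0\}$ as $x\to q$, because
$H(q,\cdot)$ has its strict minimum $0$ at $p=0$. By \eqref{e:tail},
$(r,p)\to(q,0)$ as $t\to-\infty$, uniformly over minimal paths of cost less
than $M$.

The linearization of \eqref{e:ham} at $(q,0)$ is block triangular, with diagonal
blocks $v_x(q)$ and $-v_x(q)^\top$. By the unstable manifold theorem, the points
whose backward orbits stay close to $(q,0)$ form an embedded $K$-dimensional
$C^{N-1}$ manifold. On it, backward orbits tend to $(q,0)$ and tangent vectors
contract exponentially. By uniformity it contains $(r(-\tau),p(-\tau))$ for one
fixed $\tau$ and all our minimal paths. Take for $\cL$ its image under the
time-$\tau$ map, on the open set where that map is defined.
\EndPf

For $x\in G$, let $g_x(z)=H(x,za)$, $z\in\R$. This function is strictly convex and
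vanishes at $0$. If $g_x'(0)=\ip a{v(x)}<0$, it has exactly one other zero
$\kappa(x)>0$, and $g_x'(\kappa(x))>0$.

\begin{lemma}\label{l:smooth}
Let $x^*\in X^*$. Then $\ip a{v(x^*)}<0$, $V$ is $C^N$ near $x^*$, and
$\nabla V(x^*)=\kappa(x^*)a$. Each $x$ near $x^*$ has exactly one minimal path,
and its terminal momentum is $\nabla V(x)$.
\end{lemma}

\Pf Let $r$ be any minimal path to $x^*$. It is cheapest among paths from $q$ to
$\Pi$, so variations with $w(0)\perp a$ give $p(0)=\kappa a$ for some real
$\kappa$. If $p$ vanished somewhere it would vanish identically, giving
$V^*=0$. Hence $\kappa\neq0$ and $\ell>0$ along $r$. For $t<0$ we get
$V(r(t))<V^*$, so $h(r(t))<0$. Thus $g_{x^*}'(\kappa)=\ip a{r'(0)}\ge0$, while
$g_{x^*}(\kappa)=0$. Strict convexity gives $\kappa>0$ and $g'_{x^*}(0)<0$, so
$\kappa=\kappa(x^*)$.

Next we show that the projection $(x,p)\mapsto x$ of $\cL$ is a local
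diffeomorphism at $(x^*,\kappa a)$. Let $\mathcal W$ be the space of $C^1$
functions $w$ on $(-\infty,0]$ such that $w(0)\perp a$ and $w,w'$ decay
exponentially. Since $(r,r')$ stays in a compact set, the second variation
\[
\cQ(w_1,w_2)=\int_{-\infty}^0\nabla^2\ell(r,r')\bigl[(w_1,w_1'),(w_2,w_2')\bigr]\,dt
\]
is defined on $\mathcal W$. It is nonnegative by optimality. Suppose $(0,\eta_0)$
is tangent to $\cL$, and let $(\xi,\eta)$ solve the linearized equations with
this terminal value. Then $\xi\in\mathcal W$ by Lemma~\ref{l:minimal}.
Linearizing $p=\ell_y$ and $p'=\ell_x$ gives
\[
\cQ(\xi,w)=\int_{-\infty}^0\bigl(\ip{\eta'}w+\ip\eta{w'}\bigr)\,dt=\ip{\eta_0}{w(0)} .
\]
So $\cQ(\xi,\xi)=0$, and by the Cauchy--Schwarz inequality $\cQ(\xi,\cdot)=0$ on
$\mathcal W$. Hence $\eta_0=\beta a$ for some $\beta$. Since
$\cL\subset\{H=0\}$, we have $0=\ip{H_p}{\eta_0}=\beta g'_{x^*}(\kappa)$, and
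$\eta_0=0$. Thus near $(x^*,\kappa a)$ the manifold $\cL$ is the graph of a
$C^{N-1}$ map $\bar p(x)$.

Minimal paths of cost less than $M$, together with their momenta, are orbits in
the compact set $\{x\in\cK,\ H=0\}$. By part~2 of Lemma~\ref{l:minimal} and the
first paragraph, their terminal momenta tend to $\kappa a$ when their endpoints
tend to $x^*$. So every minimal path to a point $x$ near $x^*$ has
$p(0)=\bar p(x)$, and this determines the path. Moving its endpoint gives
$V(x+\eta z)\le V(x)+\eta\ip{\bar p(x)}z+o(\eta)$ for every $z$. Hence
$\nabla V=\bar p$ wherever the Lipschitz function $V$ is differentiable. As
$\bar p$ is continuous, $V$ is $C^1$ with gradient $\bar p$, and so is $C^N$.
\EndPf

We call $x^*\in X^*$ \emph{nondegenerate} if the Hessian $\nabla^2_\Pi V(x^*)$ of
the restriction of $V$ to $\Pi$ is positive definite. It is always
semidefinite.

\section{Existence}\label{s:exist}
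Write $\eps=\sqrt B$. We begin with the solution of the constant coefficient
problem; paths of this shape appear in the work of Duffy and Meyn~\cite{DM} on
areas under random walks. For $x\in\Pi$ near $X^*$, define
\begin{gather*}
D(x)=-\int_0^{\kappa(x)}g_x(z)\,dz>0,\qquad S(x)=\frac{\kappa(x)}{\sqrt{D(x)}},\\
u_x(s)=\int_0^sH_p\Bigl(x,\bigl(\kappa(x)-\sigma\sqrt{D(x)}\bigr)a\Bigr)\,d\sigma .
\end{gather*}
Then $\ip a{u_x(s)}=-g_x(\kappa-s\sqrt D)/\sqrt D$, so that
\begin{equation}\label{e:frozen}
\int_0^S\ip a{u_x}\,ds=1,\qquad
\int_0^S\ell(x,u_x')\,ds=\frac1{\sqrt D}\int_0^\kappa(zg_x'-g_x)\,dz=2\sqrt D .
\end{equation}
This is optimal for the frozen cost $\ell(x,\cdot)$. Indeed, if $u(0)=0$ and
$\int_0^T\ip au\ge1$, the choice $p=\kappa(1-s/T)a$ in the definition of $\ell$
bounds the cost below by $\kappa/T+TD/\kappa\ge2\sqrt D$.

A minimal path to $x$ followed by $x+\eps u_x(t/\eps)$, $0\le t\le\eps S(x)$, is
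feasible for Problem~S. Hence, uniformly for $x\in\Pi$ near $X^*$,
\begin{equation}\label{e:upper}
\cI(B)\le V(x)+2\eps\sqrt{D(x)}+O(\eps^2).
\end{equation}

\begin{lemma}\label{l:short}
Fix $c_0$. Consider paths from $q$ with $T>0$, $h(r(0))=0$, $h(r(T))\ge0$ and
$I(r)\le V^*+c_0\eps$. As $\eps\to0$ we have, uniformly over such paths,
$\operatorname{dist}(r(0),X^*)\to0$ and $T=O(\eps)$.
\end{lemma}

\Pf Since $V(r(0))\ge V^*$, we have $I_{[0,T]}(r)\le c_0\eps$ and
$V(r(0))\to V^*$. This gives the first claim. It remains to bound $T_n/\eps_n$
along any sequence with $\eps_n\to0$ and $r_n(0)\to x^*\in X^*$.

Suppose $T_n\ge t_0>0$ along a subsequence. On $[0,t_0]$ the $r_n$ converge to
the fluid path from $x^*$; call its endpoint $z$. Now
$V(r_n(t_0))\ge V(r_n(T_n))-c_0\eps_n\ge V^*-c_0\eps_n$, so $V(z)\ge V^*$. The
minimal path to $x^*$ followed by this fluid path costs $V^*$, and is therefore
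minimal. Its momentum jumps from $\kappa(x^*)a$ to $0$, contrary to
Lemma~\ref{l:minimal}.

So $T_n\to0$, and by equicontinuity $r_n\to x^*$ uniformly on $[0,T_n]$. Take
$p=za$ with $z=\kappa(x^*)/2$ in the definition of $\ell$. For large $n$,
\[
c_0\eps_n\ge z\,h(r_n(T_n))-\int_0^{T_n}H(r_n,za)\,dt\ge\tfrac12|g_{x^*}(z)|\,T_n .
\]
\EndPf

\begin{theorem}\label{t:exist}
Under Assumption~\ref{a:gen}, Problem~S has a solution for all small $B$. Let
$(r,T)$ be any solution and $x=r(0)$. Then $x\in\Pi$, the area equals $B$, and on
$[0,T]$ the equations \eqref{e:ham} hold with a constant $\theta>0$ and with
$p(0)=\nabla V(x)$, $p(T)=0$. Uniformly over solutions,
$\operatorname{dist}(x,X^*)\to0$ as $B\to0$, and
\begin{gather}
\eps\theta=\sqrt{D(x)}+O(\eps),\qquad T/\eps=S(x)+O(\eps),\label{e:params}\\
\cI(B)=V(x)+2\eps\sqrt{D(x)}+O(\eps^2).\label{e:value}
\end{gather}
\end{theorem}

\Pf Given a feasible path, choose $[s,t]\subset(-\infty,T]$ maximizing
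$\int_s^th(r)$, stop the path at $t$, and shift $s$ to $0$. The result is
feasible, costs no more, and has $h(r(0))=0\le h(r(T))$. By \eqref{e:upper} and
Lemma~\ref{l:short} there is thus a minimizing sequence with bounded $T$. Extend
its paths to a common interval $[0,T_1]$ by fluid paths and apply Tonelli's
theorem. The limit, preceded by a minimal path, is a solution.

Now let $(r,T)$ be any solution. For $C^1$ variations vanishing near $-\infty$,
$\int_0^T\ip aw\ge0$ implies $\delta I(w)\ge0$. Hence
$\delta I(w)=\theta\int_0^T\ip aw$ with $\theta\ge0$, and $\theta=0$ if the area
exceeds $B$. By Lemma~\ref{l:euler}, $p$ is continuous, $p(T)=0$, and
\eqref{e:ham} holds with $\theta1_{[0,T]}$. If $\theta=0$, then $p\equiv0$ and
$I(r)=0<V^*$, which is impossible. So $\theta>0$, and every solution has area
exactly $B$.

It follows that $h(r(0))=h(r(T))=0$. Otherwise we could increase the area at no
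extra cost by moving the origin of time, by stopping earlier, or by continuing
along a fluid path. So Lemma~\ref{l:short} applies. The part of $r$ before time
$0$ is minimal, so $p(0)=\nabla V(x)$ by Lemma~\ref{l:smooth}. The quantity
$H+\theta h$ is conserved on $[0,T]$ and vanishes at time $0$.

By \eqref{e:growth}, $\int_0^T|H_x|\le c(T+I_{[0,T]}(r))=O(\eps)$. Thus
\[
p(t)=\theta(T-t)a+O(\eps),\qquad 0\le t\le T .
\]
Since $p(0)=\nabla V(x)=\kappa(x)a+o(1)$, we get $\theta T=\kappa(x)+o(1)$. The
equation $H(x,p(0))=0$ and the inequality $g_x'(\kappa(x))>0$ improve this to
$\theta T=\kappa(x)+O(\eps)$. In particular $p$ and $r'$ are bounded, and
$r(t)=x+O(\eps)$. Therefore
\[
\theta^2B=-\theta\int_0^TH(r,p)\,dt=-\int_0^{\theta T}g_x(z)\,dz+O(\eps)=D(x)+O(\eps),
\]
which gives \eqref{e:params}. In the same way
$\theta I_{[0,T]}(r)=\int_0^{\theta T}(zg_x'-g_x)\,dz+O(\eps)=2D(x)+O(\eps)$,
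which gives \eqref{e:value}.
\EndPf

\section{Uniqueness}\label{s:unique}
We can allow several upcrossing points, provided $D$ selects one of them.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:gen} hold. Suppose that $D$ has a unique minimizer $x^*$ on
$X^*$ (as it does if $X^*=\{x^*\}$), and that $x^*$ is nondegenerate. Then there
is $B_0>0$ such that Problem~S has exactly one solution $(r_B,T_B)$ for each
$0<B<B_0$. It satisfies \eqref{e:rate} with $S^*=S(x^*)$ and $u^*=u_{x^*}$.
The quantities $r_B(0)$, $T_B/\sqrt B$ and $\cI(B)$ are $C^{N-1}$ functions of
$\sqrt B$ up to $B=0$, and
\begin{align}
\cI(B)&=V^*+2\sqrt{D(x^*)B}+O(B),\label{e:Iexp}\\
r_B(0)&=x^*-\sqrt{B/D(x^*)}\;\bigl(\nabla_\Pi^2V(x^*)\bigr)^{-1}\nabla_\Pi D(x^*)+o(\sqrt B).
\label{e:xexp}
\end{align}
\end{theorem}

By \eqref{e:xexp}, the order $\sqrt B$ in \eqref{e:rate} is exact whenever
$\nabla_\Pi D(x^*)\ne0$.
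\medskip

\Pf Let $(r,T)$ be any solution, with $x$ and $\theta$ as in
Theorem~\ref{t:exist}. Compare \eqref{e:value} with \eqref{e:upper} at $x^*$.
Since $V(x)\ge V^*$, we get $\sqrt{D(x)}\le\sqrt{D(x^*)}+O(\eps)$, and so
$x\to x^*$. Put $\vartheta=\eps\theta$ and $\zeta=\theta T$. By \eqref{e:params},
uniformly over solutions,
\begin{equation}\label{e:converge}
(x,\zeta,\vartheta)\to\bigl(x^*,\kappa(x^*),\sqrt{D(x^*)}\bigr).
\end{equation}

The functions $u(s)=(r(\eps s)-x)/\eps$ and $\tilde p(s)=p(\eps s)$ solve
\begin{equation}\label{e:scaled}
\begin{aligned}
u'&=H_p(x+\eps u,\tilde p),& u(0)&=0,\\
\tilde p\,'&=-\eps H_x(x+\eps u,\tilde p)-\vartheta a,\qquad& \tilde p(0)&=\nabla V(x).
\end{aligned}
\end{equation}
This system makes sense for $\eps$ of either sign. For
$(x,\zeta,\vartheta)\in\Pi\times\R^2$ near the limit in \eqref{e:converge} and
$\eps$ near $0$, its solution defines a $C^{N-1}$ map
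\[
\Psi(x,\zeta,\vartheta;\eps)=\Bigl(\tilde p(\zeta/\vartheta),\
\int_0^{\zeta/\vartheta}\ip au\,ds-1\Bigr)\in\R^{K+1}.
\]
Every solution of Problem~S gives a zero of $\Psi$.

At $\eps=0$ the first component of $\Psi$ is $\nabla V(x)-\zeta a$. If moreover
$x=x^*$ and $\zeta=\kappa(x^*)$, the second is $D(x^*)/\vartheta^2-1$, by the
calculation in \eqref{e:frozen}. So $\Psi$ vanishes at the limit point. Let
$(\dot x,\dot\zeta,\dot\vartheta)$, with $\dot x\perp a$, lie in the kernel of its
derivative there. Then $\nabla^2V(x^*)\dot x=\dot\zeta a$. Pairing with $\dot x$
and using nondegeneracy gives $\dot x=0$, and then $\dot\zeta=0$. The second
component gives $\dot\vartheta=0$.

By the implicit function theorem, for small $\eps$ the map $\Psi$ has exactly one
zero in a fixed neighborhood of the limit point, and this zero is $C^{N-1}$ in
$\eps$. By \eqref{e:converge}, all solutions of Problem~S give this zero. It
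determines $T$, it determines $r$ on $[0,T]$ through \eqref{e:scaled}, and it
determines $r$ on $(-\infty,0]$ by Lemma~\ref{l:smooth}. This proves uniqueness.

Smooth dependence in \eqref{e:scaled} gives \eqref{e:rate} and the smoothness
claims. Since $V(x)-V^*=O(|x-x^*|^2)$ on $\Pi$, \eqref{e:value} gives
\eqref{e:Iexp}. Finally, differentiate
$\nabla V(x)-\zeta a-\eps\int_0^{\zeta/\vartheta}H_x\,ds=0$ at $\eps=0$ and project
on $a^\perp$. At $\eps=0$ the integral equals
$D^{-1/2}\int_0^{\kappa}H_x(x^*,za)\,dz$, whose projection is
$-D^{-1/2}\nabla_\Pi D(x^*)$. This is \eqref{e:xexp}.
\EndPf

The hypothesis of Theorem~\ref{t:main} concerns $V$, which is seldom known
explicitly. The next result shows that it rarely fails.

\begin{theorem}\label{t:generic}
Fix jumps and rates satisfying Assumption~\ref{a:gen} [A] and [B]. The pairs
$(a,C)$ satisfying [C] form an open set. For all pairs in an open subset of it of
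full Lebesgue measure, the upcrossing point is unique and nondegenerate, so that
Theorem~\ref{t:main} applies.
\end{theorem}

\Pf Put $b=a/(C-\ip aq)$, so that $\Pi=\Pi_b=\{\ip b{x-q}=1\}$. The map
$(a,C)\mapsto b$ is a submersion, so we may work with $b$. Write $V^*(b)$ for
$V^*$. Taking a countable union, we may fix $M$ with $\cK$ compact and consider
$\mathcal O=\{b:V^*(b)<M\}$. The manifold $\cL$ does not depend on $b$.

If $x^*$ is an upcrossing point for $b\in\mathcal O$ and $b'$ is near $b$, then
\begin{equation}\label{e:radial}
V^*(b')\le V\Bigl(q+\frac{x^*-q}{\ip{b'}{x^*-q}}\Bigr),
\end{equation}
with equality at $b'=b$. Hence $\mathcal O$ is open and $V^*$ is locally Lipschitz
on it. By Lemma~\ref{l:smooth}, $\nabla V(x^*)=\mu b$ with $\mu>0$. If $V^*$ is
differentiable at $b$, then \eqref{e:radial} gives $\nabla V^*(b)=-\mu(x^*-q)$,
so that
\[
x^*=q+\nabla V^*(b)/\ip b{\nabla V^*(b)} .
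\]
By Rademacher's theorem, $x^*$ is unique for almost every $b$.

Consider the $C^1$ map $\gamma(x,p)=p/\ip p{x-q}$ on the open part of $\cL$ where
the denominator is not zero. It sends $(x^*,\mu b)$ to $b$. If $x^*$ is degenerate,
there are $\beta$ and a nonzero $\xi\perp b$ with $\nabla^2V(x^*)\xi=\beta b$. The
vector $(\xi,\beta b)$ is tangent to $\cL$, and the derivative of $\gamma$ along it
is $\beta b/\mu-\beta b/\mu=0$. So $b$ is a critical value of a $C^1$ map between
$K$-dimensional manifolds. By Sard's theorem such $b$ form a null set.

Finally, let $x^*$ be unique and nondegenerate for $b$. For $b'$ near $b$,
compactness of $\cK$ puts all upcrossing points in a small ball about $x^*$. On the
intersection of this ball with $\Pi_{b'}$, $V$ has positive definite Hessian. So
$b'$ too has a unique and nondegenerate upcrossing point.
\EndPf

\section{Degenerate upcrossing: two optimal paths}\label{s:degenerate}
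By \eqref{e:upper} and \eqref{e:value}, the point $r(0)$ nearly minimizes
$V+2\eps\sqrt D$. If $V$ is very flat along $\Pi$, the second term can break a
symmetry.

\begin{theorem}\label{t:degenerate}
There is a model on $G=\R^2$, with $\log\lambda_i$ bounded, Lipschitz and real
analytic, that satisfies Assumption~\ref{a:gen} and has a unique upcrossing point,
and for which Problem~S has at least two solutions for every small $B$. These are
not time shifts of each other.
\end{theorem}

\Pf Write $x=(y,z)$, $\phi(t)=t^2/(1+t^2)$, and
\[
U(y,z)=(1+y^2)^{1/2}+(1+z^6)^{1/6}-2+\phi(y-1)\phi(z).
\]
Let the jumps $\pm(1,0)$ have rates $(2-\phi(z))e^{\mp U_y/2}$ and the jumps
$\pm(0,1)$ have rates $e^{\mp U_z/2}$. Take $a=(1,0)$ and $C=1$. The first and
second derivatives of $U$ are bounded, so the rates are as stated. The drift is
\[
v=-2\bigl((2-\phi(z))\sinh(U_y/2),\ \sinh(U_z/2)\bigr).
\]
Now $U_z$ has the sign of $z$, and $U_y(y,0)$ has the sign of $y$. So $U$ is a
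proper strict Lyapunov function with the single critical point $q=0$. Also
$v_x(0)=\operatorname{diag}(-2,-1)$.

Direct substitution gives $H(x,\nabla U)=0$ and $H_p(x,\nabla U)=-v$. Hence
$\ell(r,r')\ge\frac d{dt}U(r)$, with equality on reversed fluid paths, and $V=U$.
Thus Assumption~\ref{a:gen} holds. On $\Pi$ we have
$V(1,z)=V^*+(1+z^6)^{1/6}-1$, so $X^*=\{(1,0)\}$. Moreover $U_y(1,z)=2^{-1/2}$, so
$D(1,z)=(2-\phi(z))D_0$ with a constant $D_0>0$.

Taking $z=\eps^{1/3}$ in \eqref{e:upper} gives
\[
\cI(B)\le V^*+2\eps\sqrt{2D_0}-c\,\eps^{5/3}+O(\eps^2).
\]
By \eqref{e:value}, no solution has $r(0)=(1,0)$ when $B$ is small. The model is
invariant under $z\mapsto-z$, so the reflection of a solution is a different
solution with the same $T$.
\EndPf

In the coordinates $(y+z,y-z)$ the jumps are still integer vectors, and
$a=(\frac12,\frac12)$ has positive components, as in \cite{SW}.

\section{Independent Markov sources}\label{s:model}
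From now on we drop Assumption~\ref{a:gen}. The coordinate $x_k$ is the scaled
number of sources in state $k\in\{1,\dots,K\}$. A source moves from $k$ to $l$ at
rate $Q_{kl}$ and leaves at rate $d_k$. New sources enter state $k$ at rate
$\nu_k$. Put $Q_{kk}=-d_k-\sum_{l\ne k}Q_{kl}$. Then
\[
H(x,p)=\sum_k\nu_k(e^{p_k}-1)+\sum_kx_k\Bigl(d_k(e^{-p_k}-1)
+\sum_{l\ne k}Q_{kl}(e^{p_l-p_k}-1)\Bigr).
\]

\begin{assumption}\label{a:src}
The states split into an open part $O$ and closed classes $Z_j$, with no
transitions between different parts. Either kind may be absent.
\begin{itemize}
\item[{[A]}] On $Z_j$ we have $\nu=d=0$, and $Q$ is irreducible with stationary law
$\pi_j$. The class has mass $n_j>0$, and $q=n_j\pi_j$ there.
\item[{[B]}] The block $Q_O$ is stable (every source eventually leaves), and the row
vector $q_O=\nu(-Q_O)^{-1}$ is strictly positive.
\item[{[C]}] $a\ge0$, and $a$ does not vanish identically on $O$ if $O\ne\emptyset$.
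Moreover $\ip aq<C<P$, where the peak rate $P$ is $\infty$ if $O\neq\emptyset$ and
is $\sum_jn_j\max_{Z_j}a$ otherwise.
\end{itemize}
\end{assumption}

The state space $G$ consists of the $x\ge0$ with mass $n_j$ on each $Z_j$. Paths are
allowed to touch its boundary.

\subsection{The generating function}
Let $A=\operatorname{diag}(a)$ and $Q_\theta=Q+\theta A$. For $\theta\ge0$ put
\[
m(t)=m(t,\theta)=\one+\theta\int_0^te^{sQ_\theta}a\,ds,\qquad\text{so that}\quad
m'=Q(m-\one)+\theta Am .
\]
By the Feynman--Kac formula, $m_k(t)$ is the moment generating function of the work
brought in time $t$ by one source started in state $k$. Define
\begin{gather*}
\Lambda(t,\theta)=\sum_jn_j\log\ip{\pi_j}{m(t)}+\ip{q_O}{m(t)-\one}
+\int_0^t\ip\nu{m(s)-\one}\,ds,\\
F(t,\theta)=\Lambda(t,\theta)-\theta Ct .
\end{gather*}
Thus $\Lambda$ is a positive combination of terms
$\log\E\exp(\theta\int_0^tY)$ with $Y$ stationary. For $Z_j$, $Y$ is the input rate
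of one source. For $O$, it is the total input rate of the open system, whose
occupancies are independent Poisson variables with means $q_k$. Consequently $F$ is
real analytic, $F(t,0)=0$, and for $t>0$
\begin{equation}\label{e:Ftheta}
F_{\theta\theta}>0,\qquad F_\theta(t,0)=t\,h(q)<0,\qquad
\lim_{\theta\to\infty}F_\theta(t,\theta)=t(P-C).
\end{equation}
Since $\pi_jQ=0$ and $q_OQ_O=-\nu$,
\begin{equation}\label{e:Ft}
F_t=\theta\Bigl(\sum_jn_j\frac{\ip{\pi_j}{Am}}{\ip{\pi_j}m}+\ip{q_O}{Am}-C\Bigr).
\end{equation}

\begin{lemma}\label{l:long}
There is $\theta_c\in(0,\infty]$ such that, for $0\le\theta<\theta_c$,
\[
F(t,\theta)=t\psi(\theta)+\chi(\theta)+R(t,\theta).
\]
Here $\psi$ and $\chi$ are analytic, and $R$ and its first two derivatives decay
exponentially in $t$, locally uniformly in $\theta$. The function $\psi$ is strictly
convex and has a zero $\theta^*\in(0,\theta_c)$, with $\psi<0$ on $(0,\theta^*)$ and
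$\psi'(\theta^*)>0$.
\end{lemma}

\Pf Let $\theta_c$ be the first $\theta$ at which the open block of $Q_\theta$ is not
stable; it is infinite exactly when $O=\emptyset$. On each closed class $Q_\theta$ has
a simple, strictly dominant eigenvalue with positive eigenvectors. On $O$, $m(t)$
converges exponentially when $\theta<\theta_c$. The spectral gaps persist for nearby
complex $\theta$, and this gives the expansion.

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)=h(q)<0$. As it is
analytic, it remains only to show that it is positive somewhere. The dominant
eigenvalue on $Z_j$ is nonnegative and at least $Q_{kk}+\theta a_k$ for each
$k\in Z_j$. Since $C<P$, this settles the case $O=\emptyset$. Otherwise work on $O$.
By Perron--Frobenius there is $z\neq0$ with $0\le z\le\one$ and $Q_{\theta_c}z=0$, and
$Az\ne0$ because $Q_O$ is invertible. For $\theta<\theta_c$,
\[
m(\infty)\ge\theta(-Q_\theta)^{-1}Az=\frac{\theta z}{\theta_c-\theta}.
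\]
By \eqref{e:Ft}, $\psi(\theta)\to\infty$ as $\theta\uparrow\theta_c$.
\EndPf

\subsection{Reduction to the choice of a time}
The path in the next lemma is the tilted mean path, as in Mandjes and
Ridder~\cite{mr}. We include a proof because we need the case of equality.

\begin{lemma}\label{l:verify}
Let $T,\theta>0$. Every path $r$ from $q$ on $(-\infty,T]$ satisfies
\begin{equation}\label{e:verify}
I(r)\ge\theta\int_0^Th(r)\,dt-F(T,\theta).
\end{equation}
Equality holds for exactly one path $r_{T,\theta}$, whose area is $F_\theta(T,\theta)$.
\end{lemma}

\Pf Let $f(t)=m(T-t)$ on $[0,T]$ and $f(t)=\one+e^{-tQ}(m(T)-\one)$ for $t\le0$. Put
$p_k=\log f_k$. Since $H$ is affine in $x$ with $H_{x_k}=(Q(f-\one))_k/f_k$, we have
$p'=-H_x-\theta a1_{[0,T]}$. Therefore
\[
\ell(r,r')\ge\ip p{r'}-H(r,p)=\frac d{dt}\ip pr+\theta\ip ar1_{[0,T]}-\ip\nu{f-\one}.
\]
Now $p(T)=0$, and $\ip pr\to\sum_jn_j\log\ip{\pi_j}{m(T)}$ as $t\to-\infty$. Also
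$\int_{-\infty}^0\ip\nu{f-\one}=\ip{q_O}{m(T)-\one}$. Integration gives
\eqref{e:verify}.

Equality holds if and only if $r'=H_p(r,p)$ almost everywhere. For the row vector
$w_k=r_k/f_k$, this equation reads
\[
w'=\nu+w\bigl(Q+\theta A1_{[0,T]}\bigr).
\]
The prescribed limit $w(-\infty)$ equals $q_O$ on $O$ and a multiple of $\pi_j$ on
$Z_j$, so it is a rest point of $w'=\nu+wQ$. As $e^{tQ}$ is bounded for $t\ge0$, $w$
must be constant on $(-\infty,0]$, and this determines $w$. The resulting $r$ is
positive and conserves the mass of each class, so it is a path from $q$ in $G$.
Finally, apply \eqref{e:verify} to this path with other values of $\theta$. It shows
that the area is a subgradient of $F(T,\cdot)$ at $\theta$.
\EndPf

Let $T_0=B/(P-C)$, which is $0$ if $P=\infty$. For $T>T_0$, \eqref{e:Ftheta} gives a
unique $\theta(T)>0$ with $F_\theta(T,\theta(T))=B$. Put
\[
J(T)=\max_{\theta\ge0}\bigl(\theta B-F(T,\theta)\bigr)=\theta(T)B-F(T,\theta(T)),
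\]
the function minimized in \cite{bd,cw,GS}. It is analytic in $(B,C,T)$, and at
$(T,\theta(T))$
\begin{equation}\label{e:Jder}
J'=-F_t,\qquad J''=F_{t\theta}^2/F_{\theta\theta}-F_{tt}.
\end{equation}

\begin{lemma}\label{l:reduce}
$J$ attains its minimum, which is $\cI(B)$. The solutions of Problem~S are exactly the
pairs $(r_{T,\theta(T)},T)$ with $T$ minimizing $J$. When $(B,C)$ ranges over a compact
rectangle in $(0,\infty)\times(\ip aq,P)$, there is $\delta>0$ such that all minimizers
lie in $[T_0+\delta,1/\delta]$.
\end{lemma}

\Pf On the rectangle $\inf J$ is bounded above, by continuity of $J$ at one large $T$.
For a small fixed $\theta_1>0$, Lemma~\ref{l:long} gives
\begin{equation}\label{e:coercive}
J(T)\ge-F(T,\theta_1)\to\infty\qquad(T\to\infty),
\end{equation}
uniformly in $B>0$ and in $C$ from the rectangle. If $P=\infty$, then
$J(T)\ge B/T-F(T,1/T)\to\infty$ as $T\to0$, since $F(T,1/T)$ stays bounded.

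Let $P<\infty$, and write $\bar a$ for the maximum of $a$ on the class of $k$. The
Feynman--Kac formula shows that $e^{-\theta\bar at}m_k(t)$ is nonincreasing in $t$. It
is at least $e^{Q_{kk}t}$ if $a_k=\bar a$, and otherwise tends to $0$ as
$\theta\to\infty$. By \eqref{e:Ft}, $F_t/\theta\to P-C$, locally uniformly in $t>0$. So
$F_t>0$ for $\theta$ above some $\theta_2$ and $t$ near $T_0$. Since
$F_\theta(T_0,\theta_2)<B$, we have $\theta(T)>\theta_2$, and hence $J'<0$, on some
$(T_0,T_0+\delta)$. By compactness $\theta_2$ and $\delta$ can be chosen uniformly. This
proves the claims about minimizers.

By Lemma~\ref{l:verify}, a feasible pair with $T>T_0$ costs at least $J(T)$, with
equality only for $r_{T,\theta(T)}$. No pair with $T<T_0$ is feasible. A feasible pair
with $T=T_0$ has $h(r)=P-C$ on $[0,T]$. Continuing it along a fluid path to a slightly
larger $T'$ makes the area exceed $B$, so by \eqref{e:verify} its cost exceeds $J(T')$.
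\EndPf

\section{Uniqueness for all but finitely many buffer sizes}\label{s:all}
Call $B$ \emph{exceptional} if Problem~S has more than one solution.

\begin{theorem}\label{t:sources}
Let Assumption~\ref{a:src} hold.
\begin{enumerate}
\item The exceptional $B$ lie in a compact subinterval of $(0,\infty)$.
\item If $Q$ is reversible on every closed class, there are only finitely many
exceptional $B$. No reversibility is required on $O$. In this case
$W(\theta)=\max_{t\ge0}(-F(t,\theta))$ is analytic on $(\theta^*,\infty)$,
\begin{equation}\label{e:dual}
\cI(B)=\min_{\theta>\theta^*}\bigl(\theta B+W(\theta)\bigr),
\end{equation}
and the solutions correspond one-to-one to the minimizing $\theta$.
\item Without reversibility, there are only finitely many exceptional $B$ for each
$C\in(\ip aq,P)$ outside a countable set.
\end{enumerate}
\end{theorem}

Formula \eqref{e:dual} exchanges the roles of the two variables in the usual expression
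$\min_t\max_\theta(\theta B-F)$. It shows in particular that $\cI$ is concave in case~2.
\medskip

\Pf For part~1 we locate the minimizers of $J$ in an interval on which $J''>0$.

\emph{Small $B$.} Let $\Gamma(t,\varphi)=\Lambda(t,\varphi/t)$. The function
$s\mapsto m(ts,\varphi/t)$ solves $m'=tQ(m-\one)+\varphi Am$, so $\Gamma$ extends
analytically across $t=0$. There it is the corresponding combination of the terms
$\log\E e^{\varphi Y(0)}$. So $\Gamma_{\varphi\varphi}(0,\cdot)>0$, and
$\Gamma_\varphi(0,\kappa)=C$ for some $\kappa>0$. Hence
$\Phi(t,y)=\max_{\varphi\ge0}(\varphi y-\Gamma(t,\varphi))$ extends analytically to a
neighborhood of $(0,C)$, with $\Phi_y(0,C)=\kappa$, and
\[
J(t)=\Phi(t,C+B/t).
\]
In particular $J(\sqrt B)\le\Phi(0,C)+c\sqrt B$. By \eqref{e:coercive}, the minimizers
for small $B$ are below a fixed $t_1$.

For each of the stationary processes $Y$,
\[
\E e^{\kappa Y(0)}-\E e^{\frac\kappa t\int_0^tY}
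=\E\Bigl[\frac1t\int_0^te^{\kappa Y(s)}\,ds-e^{\frac\kappa t\int_0^tY}\Bigr].
\]
The bracket is nonnegative by Jensen's inequality. Since $\ip aq<P$, one of the $Y$ can
jump between two distinct values; fix them. The event that this is its only jump in
$[0,t]$, and occurs in $[t/3,2t/3]$, has probability at least $ct$ for $t\le t_1$. On
this event the bracket is at least a positive constant. Thus
$\Gamma(t,\kappa)\le\Gamma(0,\kappa)-ct$, and
\[
J(t)\ge\Phi(0,C)+\kappa B/t+ct,\qquad t\le t_1 .
\]
All minimizers therefore lie in $[\sqrt B/c_1,c_1\sqrt B]$ for some constant $c_1$. On
this interval $J''(t)=2B\Phi_y/t^3+O(1)$, which is positive for small $B$.

\emph{Large $B$.} If $\theta\ge\theta^*$, then $F_\theta(0,\theta)=0$ and
$F_\theta(t,\theta)\ge F_\theta(t,\theta^*)\to\infty$ as $t\to\infty$. So, by
Lemma~\ref{l:verify},
\begin{equation}\label{e:anytheta}
\text{there is $t>0$ with }F_\theta(t,\theta)=B,\quad\text{and then}\quad
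\cI(B)\le\theta B-F(t,\theta).
\end{equation}
With $\theta=\theta^*$ this gives $\cI(B)\le\theta^*B+c$. A minimizer $T$ also has
$\cI(B)\ge\varphi B-T\psi(\varphi)-c$ for all $\varphi$ near $\theta^*$. Take
$\varphi=\theta^*\pm\eta$, let $B\to\infty$, and then let $\eta\to0$. We find
$B/T\to\psi'(\theta^*)$, uniformly over minimizers. The same limit holds for all $t$
between two minimizers. Since $F_\theta(t,\cdot)/t\to\psi'$, which is strictly
increasing, $\theta(t)\to\theta^*$ for these $t$. By Lemma~\ref{l:long},
$F_{t\theta}\to\psi'(\theta^*)>0$, $0<F_{\theta\theta}\le ct$, and $F_{tt}$ is
exponentially small. So $J''(t)>0$ by \eqref{e:Jder}, and part~1 follows.

\emph{Part 2.} We claim that $F_{tt}>0$ for $\theta>0$. By \eqref{e:Ft}, the open part
contributes $\theta^2\ip{q_O}{Ae^{tQ_\theta}a}$, which is positive if $O\ne\emptyset$. On
a reversible class $Q_\theta$ is self-adjoint in $L^2(\pi_j)$. Hence
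$\ip{\pi_j}{m(t)}=\ip{\pi_j}{e^{tQ_\theta}\one}$ is a positive combination of real
exponentials, and its logarithm is convex. The second derivative is positive unless
$\one$ is an eigenvector, that is, unless $a$ is constant on the class. As $\ip aq<P$,
the claim follows.

We have $F_t(0,\theta)=\theta h(q)<0$. For $0<\theta\le\theta^*$, $F(\cdot,\theta)$ is
strictly convex and bounded above, so $F_t<0$ throughout. For $\theta>\theta^*$,
$F(t,\theta)\to\infty$, by Lemma~\ref{l:long} and because $F/\theta$ increases with
$\theta$. Then $F_t$ has a single zero $\tau(\theta)$. It is analytic in $\theta$, and so
is $W(\theta)=-F(\tau(\theta),\theta)$.

By \eqref{e:anytheta}, $\cI(B)\le\theta B+W(\theta)$ for all $\theta>\theta^*$. If $T$
minimizes $J$, then $F_t(T,\theta(T))=0$. Hence $\theta(T)>\theta^*$,
$T=\tau(\theta(T))$, and equality holds at $\theta(T)$. Conversely, if equality holds at
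$\theta$, the time $t$ in \eqref{e:anytheta} minimizes $J$ and has $\theta(t)=\theta$.
This proves \eqref{e:dual} and the correspondence.

If $B<B'$, adding the two optimality inequalities shows that every minimizer in
\eqref{e:dual} for $B$ is at least every minimizer for $B'$. An exceptional $B$ has two
minimizers $\theta_1<\theta_2$, with $W'(\theta_1)=W'(\theta_2)=-B$. So $W''$ has a zero
in $(\theta_1,\theta_2)$. These open intervals are disjoint for different $B$, and by
part~1 and monotonicity they lie in a compact subset of $(\theta^*,\infty)$. The analytic
function $W''$ is not identically zero, since $W'$ takes every negative value. So there
are finitely many exceptional $B$.

\emph{Part 3.} Fix a rectangle as in Lemma~\ref{l:reduce}, and let $\mathcal E$ be the set
of its points $(B,C)$ at which $J$ has several minimizers. By that lemma $\cI$ is locally
Lipschitz in $(B,C)$. Where it is differentiable, every minimizer satisfies the familiar
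envelope identities $\partial_B\cI=\theta(T)$ and $\partial_C\cI=\theta(T)T$, which
determine $T$. So $\mathcal E$ is a null set.

The set $\mathcal E$ is defined by a first-order formula from the restriction of the
analytic function $J$ to a compact semialgebraic set. It is therefore definable in the
structure $\R_{\rm an}$, which is o-minimal~\cite{vdD}. By cell
decomposition~\cite[Chapter~3]{vdDbook}, a definable plane set with empty interior meets
all but finitely many of the lines $C=\text{const}$ in finite sets. Cover the parameter
range by the interiors of countably many rectangles. For $C$ outside a countable set the
exceptional $B$ are then locally finite, and by part~1 they are finite in number.
\EndPf

\section{Exceptional buffer sizes}\label{s:many}
Exceptional sizes occur already for sources that only arrive, transmit and leave. The
mechanism is a competition between time scales: as the buffer grows, it becomes cheaper
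to fill it with a rarer but longer-lived type of source.

\begin{theorem}\label{t:many}
Let $K\ge2$. Consider the open model with no transitions between states and with
\[
a_k=1,\qquad d_k=k^2,\qquad \nu_k=k^2e^{-L/k^2}\quad(1\le k\le K),\qquad C=1 .
\]
For all large $L$ there are exceptional sizes $B_1,\dots,B_{K-1}$, with
$B_k/L\to(k(k+1))^{-2}$ as $L\to\infty$. At each of them there are solutions that are not
time shifts of each other.
\end{theorem}

\Pf Here $q_k=e^{-L/k^2}$ and $m_k(t)=1+\theta\int_0^te^{(\theta-k^2)s}\,ds$. For large
$L$ we have $2\sum q_k<1$. Then Assumption~\ref{a:src} holds, and $\theta^*>1/2$ because
$m_k\le2$ at $\theta=1/2$. By \eqref{e:Ft},
\[
\sigma_L(\theta):=\frac{W(\theta)}{L\theta}
=\int_0^\infty\Bigl(1-\sum_kq_km_k(Ls)\Bigr)^+ds ,
\]
which is nonincreasing in $\theta$. For $\theta>1$ put
\[
\sigma(\theta)=\min_{k:\,k^2<\theta}\frac1{k^2(\theta-k^2)} .
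\]
As $L\to\infty$, the sum in the integrand, which increases with $s$, tends to $0$ for
$s<\sigma(\theta)$ and to $\infty$ for $s>\sigma(\theta)$. Hence $\sigma_L\to\sigma$. The
convergence is locally uniform on $(1,\infty)$, by monotonicity and the continuity of
$\sigma$.

For $B=Lb$, the problem \eqref{e:dual} is to minimize $\theta(b+\sigma_L(\theta))$. Let
$L\to\infty$ while $b$ tends to a positive limit. The minimizers are bounded, since
$\sigma_L\ge0$. They stay above $1+\delta$ for some $\delta>0$, since $\theta>1/2$,
$\sigma_L$ is monotone and $\sigma(1+)=\infty$. So their limit points minimize
$\theta(b+\sigma(\theta))$.

The $k$th branch of this limit function is $\theta b+k^{-2}+(\theta-k^2)^{-1}$. Its
minimum is $(k\sqrt b+1/k)^2$, attained only at $\theta=k^2+b^{-1/2}$. Branch $k$ is
better than branch $k+1$ exactly when $b>b_k:=(k(k+1))^{-2}$. Consequently all minimizers
are at most $2k^2+k$ if $b>b_k$, and at least $2k^2+3k+1$ if $b<b_k$. At $b=b_k$ they are
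these two numbers. The intermediate value $\bar\theta=2k^2+2k$ is a minimizer for no $b$.

Fix a small $\eta>0$. Suppose that for arbitrarily large $L$ there is no exceptional $B$
with $|B/L-b_k|\le\eta$. On this range the minimizer in \eqref{e:dual} is unique and
monotone in $B$, and it is continuous because limits of minimizers are minimizers. For
large $L$ it passes from above $\bar\theta$ to below $\bar\theta$, so it equals
$\bar\theta$ somewhere. Letting $L\to\infty$ along a subsequence makes $\bar\theta$ a
minimizer of the limit problem for some $b$, a contradiction.

Finally, the equation $r_k'=\nu_ke^{p_k}-d_kr_ke^{-p_k}$ recovers $p_k$ from the path, and
$p_k'(T)=-\theta$. So solutions with different $\theta$ are not time shifts of each other.
\EndPf

Two questions remain. We do not know whether the countable set of drain rates in part~3
of Theorem~\ref{t:sources} can be nonempty. For the general rates of
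Assumption~\ref{a:gen}, we prove nothing about buffers that are not small.

\end{document}
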